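# A Short Proof of Non-Convex Tensor Recovery from Local Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Sun and Fan proposed two alternating algorithms, Alt-PGD-Min and Alt-ScalePGD-Min, for recovering a low-tubal-rank tensor from Gaussian measurements of its lateral slices. We give a short, self-contained proof of their recovery guarantees. The errors of the initialization, the least squares step and the gradient step are each dominated, in the convex order, by a scaled Gaussian vector. One bound on the norm of a Gaussian tensor therefore controls all three, and one deterministic inequality treats both algorithms. The iteration complexities $O(\kappa^2\log\frac1\epsilon)$ and $O(\log\frac1\epsilon)$ are preserved, and the sample complexity improves from quadratic to linear in the tubal rank. The original statements need three corrections, each of which we show to be necessary.

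## 1 Introduction

Tensor compressed sensing (TCS) seeks a structured tensor $\mathcal X^\star\in\mathbb R^{n_1\times n_2\times n_3}$ from few linear measurements. If the tensor arrives frame by frame, or is spread over many machines, a measurement may see only one slice. Wu, Sun and Fan (2024), cited below as WSF, introduced the following model for this situation.

**Definition 1 (Local TCS).** Let $x_i\in\mathbb R^{n_1n_3}$ be the $i$-th lateral slice of $\mathcal X^\star$, written as a vector. A *batch of size $m$* consists of known matrices $A_i\in\mathbb R^{m\times n_1n_3}$ and the observations $y_i=A_ix_i$, $i\in[n_2]$.

Their main result is that a spectral initialization followed by alternating updates converges linearly to $\mathcal X^\star$. With a preconditioner, the rate does not depend on the condition number $\kappa$. Their proof uses fourteen lemmas and parallels that of Vaswani (2024) for matrices, which is the simplest earlier argument we know. Both proofs handle each random quantity separately, through a scalar tail bound and a covering net. This suggests a question:

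> *Can one estimate control all three errors made by these algorithms?*

We show that it can. Our contributions are the following.

- **One norm estimate.** Three short facts about vectors (Lemma 1) replace each error by Gaussian noise. The norm of that noise is bounded once (Lemma 2). No covering net, Bernstein inequality or bound on the smallest singular value of a random matrix is needed.
- **One contraction argument.** Both algorithms are covered by the same inequality (Lemma 4). The one-line bound (1) below replaces both Wedin's theorem and the analysis of the QR factor.
- **Stronger conclusions.** The basin of attraction no longer shrinks with the rank $r$, which saves a factor $r$ in the sample complexity. The contraction holds for all iterations simultaneously.

The three corrections are these. The initialization must use the t-SVD, every Fourier slice must have rank $r$, and a least squares batch needs order $rn_3$ measurements per slice rather than $r\log n_3$. The first two are already implicit in the proof of WSF. Section A justifies all three and derives Theorems 3–5 of WSF, so corrected, from our results.

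## 2 Related Work

**CS from local measurements.** Nayer and Vaswani (2023) developed the algorithm for matrices, with a truncation in the style of Chen and Candès (2015). Vaswani (2024) simplified its analysis; see also the survey of Vaswani (2025). WSF extended it to tensors and added a preconditioner of the kind studied by Tong, Ma and Chi (2021).

We keep two ideas from these works. One is the formula for the mean of the truncated estimator. The other is to split the gradient step into its mean and a fluctuation, and then project away the true subspace, as is also done by Collins et al. (2021). Ding, Du and Fang (2026) obtain rates linear in the rank for a related noisy matrix model. They assume each $A_i$ is a near-isometry on the whole space, which excludes undersampling.

**Gaussian comparison.** The ingredients of Lemma 1 are known, and we reprove them for completeness. Part (a) is symmetrization and contraction (Ledoux and Talagrand 1991). Part (b) is the Gaussian decoupling argument of Levina and Vershynin (2012). Part (c) is the Student law of sketched least squares (Ahfock, Astle and Richardson 2021). Our contribution is to use them to reduce the analysis to one Gaussian estimate.

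## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\sigma_j$ for the $j$-th largest singular value, and $B^\dagger$ for the pseudoinverse. For a random scalar or matrix, $\|Z\|_{L^p}=(\mathbb E\|Z\|^p)^{1/p}$. By Markov's inequality, $\|Z\|\le e\|Z\|_{L^p}$ with probability at least $1-e^{-p}$.

The variable $\chi_k$ is distributed as the length of a standard Gaussian vector in $\mathbb R^k$. The symbol $\lesssim$ hides a universal constant, and $C$ is a sufficiently large universal constant. We put $d=rn_3$ and $0/0=0$. Throughout, the confidence parameter satisfies
$$p\ge\max\{2,\log n_3\}.$$

### 3.2 Definitions and Tensor Algebra

We use the t-product algebra (Kilmer and Martin 2011; Lu et al. 2020). For a tensor $\mathcal B\in\mathbb R^{a\times b\times n_3}$, the italic letter $B\in\mathbb R^{an_3\times bn_3}$ denotes its block circulant matrix. The first $b$ columns of $B$ are the vectorized lateral slices $\mathcal B(i)$, which we simply call *slices*. The t-product, transpose, inverse, spectral norm and condition number of tensors are those of these matrices.

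The *Fourier slices* $\overline B^{(1)},\dots,\overline B^{(n_3)}\in\mathbb C^{a\times b}$ come from the unnormalized DFT along the third mode. They multiply slice by slice, and $B$ is unitarily equivalent to their direct sum. In particular,
$$\|B\|=\max_k\|\overline B^{(k)}\|,\qquad \|\mathcal B\|_F^2=\frac1{n_3}\sum_k\|\overline B^{(k)}\|_F^2 .$$
A tensor $\mathcal U\in\mathbb R^{n_1\times r\times n_3}$ is *orthonormal* if $U^\top U=I_d$. We then write $P_U=I-UU^\top$.

**Definition 2 (Principal angle distance).** For orthonormal tensors, $\mathrm{Dis}(U,U')=\|P_UU'\|$.

This equals $\|P_U-P_{U'}\|$, so it is a metric on $d$-dimensional subspaces. Also $\sigma_d(U^\top U')^2=1-\mathrm{Dis}(U,U')^2$. For any matrix $B$ of rank $d$, we let $\mathrm{Dis}(U,B)$ refer to the range of $B$. Since $BB^\dagger$ is the projector onto that range,
$$\mathrm{Dis}(U,B)=\|P_UBB^\dagger\|\le\frac{\|P_UB\|}{\sigma_d(B)}.\tag{1}$$

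**Definition 3 (Gaussian domination).** Let $z$ be a random vector and $s\ge0$ a random scalar. We write $z\preceq s$ if $\mathbb E\Phi(z)\le\mathbb E\Phi(sh)$ for every convex $\Phi\ge0$. Here $h$ is a standard Gaussian vector of the same dimension as $z$, independent of $s$.

## 4 Algorithms and Theoretical Results

The algorithms are those of WSF. They have two stages and are analyzed under the following assumptions.

**Assumption 1.** Every Fourier slice of $\mathcal X^\star$ has rank $r$, and $\max_i\|x_i\|\le\mu\sqrt{r/n_2}\,\|X^\star\|$.

**Assumption 2.** All sensing matrices have independent standard Gaussian entries. Each step uses a fresh batch.

Let $\mathcal U^\star$ be the left factor of the skinny t-SVD of $\mathcal X^\star$, and let $\kappa=\|X^\star\|/\sigma_d(X^\star)$. Rescaling $\mathcal X^\star$ does not change the subspace iterates, so we assume $\|X^\star\|=1$. With $\nu=\mu\sqrt{r/n_2}$, we have
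$$\sigma_d(X^\star)=\frac1\kappa,\qquad \|x_i\|\le\nu,\qquad \frac r{\kappa^2}\le\|\mathcal X^\star\|_F^2=\sum_i\|x_i\|^2\le r.\tag{2}$$

### 4.1 Stage I: Truncated Spectral Initialization

From one batch of size $m_0$, compute the threshold
$$\alpha=\frac{9\kappa^2\mu^2}{m_0n_2}\sum_i\|y_i\|^2 .$$
From a second batch of size $m_0$, form the tensor $\hat{\mathcal X}_0$ with slices
$$\frac1{m_0}\sum_{j=1}^{m_0}y_{ji}\mathbf 1\{y_{ji}^2\le\alpha\}\,a_{ji},$$
where $a_{ji}$ is the $j$-th row of $A_i$ and $y_{ji}=\langle a_{ji},x_i\rangle$. Let $\mathcal U_0$ consist of the $r$ leading left singular slices in the t-SVD of $\hat{\mathcal X}_0$.

**Theorem 1.** *Under Assumptions 1 and 2, let $0<\delta\le1$ and suppose*
$$m_0n_2\ge C\delta^{-2}\kappa^4\mu^2rn_3(n_1+n_2+p).\tag{3}$$
*Then $\mathrm{Dis}(U_0,U^\star)\le\delta$ with probability at least $1-2e^{-p}$.*

### 4.2 Stage II: Local Search

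Fix a step size constant $0<c_\eta\le0.9$. Round $t=0,1,\dots$ uses two batches of size $m_c$.

1. From the first batch, form $\mathcal V_t$ with slices $v_{t,i}=(A_iU_t)^\dagger y_i$. Set $X_t=U_tV_t$.
2. From the second batch, form $\mathcal G_t$ with slices $A_i^\top(A_iU_tv_{t,i}-y_i)/m_c$.
3. Obtain $U_{t+1}$ as the orthonormal factor in the skinny t-QR factorization of $\hat U_{t+1}=U_t-c_\eta G_tM_t$.

The algorithms differ only in $M_t$. The table also defines two parameters $K$ and $\gamma$.

| | $M_t$ | $K$ | $\gamma=c_\eta\kappa^2/K^2$ |
|---|---|---|---|
| Alt-PGD-Min | $V_t^\top/\lVert X^\star\rVert^2$ | $\kappa^2$ | $c_\eta/\kappa^2$ |
| Alt-ScalePGD-Min | $V_t^\top(V_tV_t^\top)^{-1}$ | $\kappa$ | $c_\eta$ |

If the inverse does not exist, put $M_t=0$. Write $\delta_t=\mathrm{Dis}(U_t,U^\star)$.

**Theorem 2.** *Under Assumptions 1 and 2, let $\mathcal U_0$ be orthonormal and independent of the batches of Stage II, with $\delta_0\le0.1/K$. Suppose*
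$$m_cn_2\ge CK^2\mu^2rn_3(n_1+p),\qquad m_c\ge C(rn_3+\log n_2+p).\tag{4}$$

*(a) With probability at least $1-3e^{-p}/c_\eta$,*
$$\delta_t\le(1-0.9\gamma)^t\delta_0\quad\text{for all }t\ge0.$$

*(b) For each $t$, with probability at least $1-e^{-p}$,*
$$\|\mathcal X_t(i)-\mathcal X^\star(i)\|_F\le1.4\,\delta_t\|\mathcal X^\star(i)\|_F\quad\text{for all }i\in[n_2].$$

Together, the two theorems give the recovery guarantee. Let $m=2m_0+(2T+1)m_c$ be the number of measurements per slice used to compute $\mathcal X_T$, and let $\tilde n_1=n_1+\log n_3$.

**Corollary 1.** *Let $0<\epsilon\le\frac12$, $c_\eta=0.8$ and $T=\lceil(0.9\gamma)^{-1}\log\frac1\epsilon\rceil$. Thus $T=O(\kappa^2\log\frac1\epsilon)$ for Alt-PGD-Min and $T=O(\log\frac1\epsilon)$ for Alt-ScalePGD-Min. Suppose $m\ge CT(rn_3+\log n_2)$ and*
$$mn_2\ge\begin{cases}C\kappa^6\mu^2rn_3\left(\kappa^2(\tilde n_1+n_2)+\tilde n_1\log\frac1\epsilon\right)&\text{for Alt-PGD-Min},\\[2pt] C\kappa^2\mu^2rn_3\left(\kappa^4(\tilde n_1+n_2)+\tilde n_1\log\frac1\epsilon\right)&\text{for Alt-ScalePGD-Min}.\end{cases}$$
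*Then $m_0,m_c$ can be chosen within this budget so that, with probability at least $1-(n_1+r)^{-10}$,*
$$\delta_T\le\epsilon\quad\text{and}\quad\|\mathcal X_T(i)-\mathcal X^\star(i)\|_F\le1.4\,\epsilon\|\mathcal X^\star(i)\|_F\quad\text{for all }i.$$

## 5 Conclusion

The guarantees for local TCS follow from one Gaussian norm bound and one deterministic contraction inequality. The proof relies on rotation invariance and on fresh batches. It does not address non-Gaussian designs or the reuse of samples.

---

# Supplementary Materials

Section A relates our statements to those of WSF and is not needed for the proofs. Sections B and C prove Theorems 1 and 2 and Corollary 1. Section D records the standard facts they use.

## A Discussion of the Results

### A.1 Necessary corrections

**Batch size.** WSF require $m_c\gtrsim\max\{\log n_2,r\log n_3\}$. However, each least squares problem has $rn_3$ unknowns, and the matrix inverted in their algorithm is singular when $m_c<rn_3$.

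No choice of minimizer avoids this problem. Take $r=1$, $n_1=n_3=n$ and $n_2=n^3$. Let $X^\star=U^\star B$, where every slice of $\mathcal B$ is close to $n_2^{-1/2}(1,0,\dots,0)$. On this open set of tensors $\mathcal B$ we have $\kappa,\mu\le2$, so for large $n$ the printed hypotheses allow $m_c=O(\log n)<n$.

Starting from $U_0=U^\star$, their Theorem 4 would give $X_0=X^\star$ with high probability. But for fixed sensing matrices the map from $\mathcal B$ to the data has a kernel, so any measurable rule recovers only a null set of tensors $\mathcal B$. By Fubini's theorem, the success probability is zero for almost every $\mathcal B$.

Thus $r\log n_3$ must become $rn_3$ in this condition and in the corresponding failure probability. When $n_2\le\kappa^4\mu^2n_1\log n_3$, the corrected condition already follows from their other hypothesis.

**Initialization.** The pseudocode of WSF takes the first $r$ slices of a QR factor of $\hat{\mathcal X}_0$. These depend only on the first $r$ slices of $\hat{\mathcal X}_0$. They carry no information if $x_1=\dots=x_r=0$, which the assumptions allow. The proof in WSF analyzes the leading singular slices, and so do we.

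**Rank.** If a Fourier slice has rank below $r$, then $\mathcal X^\star$ does not determine the range of $U^\star$. Two admissible choices are at distance $1$, so no estimate is close to both. The proof in WSF uses that every Fourier slice has $r$-th singular value at least $\|X^\star\|/\kappa$, which is the rank condition in Assumption 1.

We have also restored the squares missing from their formula for $\alpha$. For its unspecified constant we use the value $9$ from Vaswani (2024).

### A.2 Recovering the statements of WSF

Let $n_3\ge2$, as their factors $\log n_3$ require, and regard $c_\eta$ as a fixed numerical constant. Their probabilities are read for each given $t$. We may assume that their failure bounds are below $1$.

*Their Theorem 3* asserts $\delta_0\le0.016/(\sqrt r\kappa^2)$. Its failure bound is at least
$$\exp\big(c_1(n_1+n_2)\log n_3-c_2L\big),\qquad L=\frac{m_0n_2}{\kappa^8\mu^2r^2n_3}.$$
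Apply Theorem 1 with this accuracy and $p=c_2L$. For $c_1$ large and $c_2$ small, (3) holds and $2e^{-p}$ is below this bound.

*Their Theorems 4 and 5* start from $\delta_0\le0.016/(\sqrt r\kappa^2)$, which is less than $0.1/K$. They assert the rates $1-0.84\gamma$ and $1-0.89\gamma$, respectively, and Theorem 4 also asserts the slice bound with constant $1.4$. The corrected failure bound is
$$\exp\big(c_4(n_1+r)\log n_3-c_5L'\big)+\exp\big(\log n_2+rn_3-c_6m_c\big),\qquad L'=\frac{m_cn_2}{\kappa^4\mu^2rn_3}.$$
Take $c_4=2$, $c_5=c_6=c$ and $p=c\min\{L',m_c\}+\log(4/c_\eta)$. For $c$ small, (4) holds. Theorem 2 then gives these assertions with failure probability at most $e^{-c\min\{L',m_c\}}$.

*Their total sample complexities* follow from Corollary 1, because $\tilde n_1\lesssim n_1\log n_3$.

### A.3 Comparison with earlier proofs

| | Vaswani (2024) | WSF | This paper |
|---|---|---|---|
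| Setting | matrices | tensors | both |
| Random norm bounds | four net arguments, one imported | five net arguments | Lemma 2 |
| Subspace perturbation | Wedin, QR factor | Wedin, QR factor | inequality (1) |
| Preconditioned method | not treated | separate proof | same proof |
| Basin radius, up to constants | $1/(\sqrt r\kappa^2)$ | $1/(\sqrt r\kappa^2)$ | $1/K$ |
| Dependence of sample size on $r$ | $r^2$ | $r^2$ | $r$ |

The earlier proofs bound the spectral norm of the least squares error by its Frobenius norm. This costs $\sqrt r$ for matrices and $\sqrt{rn_3}$ for tensors. The factor $\sqrt{n_3}$ is omitted in parts (5) and (6) of Lemma 4 of WSF. Gaussian domination bounds the spectral norm directly and loses neither factor.

## B Proof of Theorem 1

We begin with the two lemmas on which both theorems rest. The first compares each of the three errors with a Gaussian vector.

**Lemma 1.** *Let $A$ be a standard Gaussian matrix with rows $a_1,\dots,a_m$.*

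*(a) If $\phi$ is a measurable function with $|\phi|\le b$, then*
$$\frac1m\sum_j\big(\phi(a_j)a_j-\mathbb E\,\phi(a_j)a_j\big)\preceq\frac{2b}{\sqrt m}.$$

*(b) For a fixed vector $w$, we have $\big(\frac1mA^\top A-I\big)w\preceq2\|w\|\chi_m/m$.*

*(c) Let $U$ have $d\le m$ orthonormal columns, and let $U^\top w=0$. Then $(AU)^\dagger Aw$ has the law of $\|w\|h/\chi_{m-d+1}$, where $h\sim N(0,I_d)$ is independent of $\chi_{m-d+1}$.*

*Proof.* Let $A'$ be an independent copy of $A$, with rows $a_j'$, and let $\Phi\ge0$ be convex.

(a) Call the vector $z$, and let $\varepsilon_j$ be independent random signs. By Jensen's inequality and symmetry, and then by convexity,
$$\mathbb E\Phi(z)\le\mathbb E\Phi\Big(\frac1m\sum_j\varepsilon_j\big(\phi(a_j)a_j-\phi(a_j')a_j'\big)\Big)\le\mathbb E\Phi\Big(\frac2m\sum_j\varepsilon_j\phi(a_j)a_j\Big).$$
For fixed $A$, the function $u\mapsto\mathbb E_\varepsilon\Phi(\frac2m\sum_j\varepsilon_ju_ja_j)$ is convex on $[-b,b]^m$ and takes the same value at every vertex. Replacing each $\phi(a_j)$ by $b$ therefore cannot decrease the right side. Finally, $\sum_j\varepsilon_ja_j\sim N(0,mI)$.

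(b) The vector is the conditional expectation, given $A$, of $\frac1m(A-A')^\top(A+A')w$. The matrices $(A\pm A')/\sqrt2$ are independent and standard Gaussian. Conditioning on $A+A'$ shows that this product has the law of $2\|w\|\chi_mh/m$. Apply Jensen's inequality.

(c) The matrix $B=AU$ is standard Gaussian, and $Aw$ is an independent $N(0,\|w\|^2I_m)$ vector. For orthogonal $O$, the matrix $BO$ has the law of $B$, so $B^\dagger Aw$ is rotation invariant.

Given $B$, the first coordinate of $B^\dagger Aw$ is a centered Gaussian with variance $\|w\|^2[(B^\top B)^{-1}]_{11}=\|w\|^2/\ell^2$. Here $\ell$ is the distance from the first column of $B$ to the span of the others, so $\ell\sim\chi_{m-d+1}$. A rotation invariant law is determined by its first marginal, which proves the claim. ∎

The second lemma turns domination of the slices into a spectral norm bound.

**Lemma 2.** *Let $\mathcal Z\in\mathbb R^{a\times n_2\times n_3}$ have independent slices $z_i\preceq s_i$, and take $s=(s_1,\dots,s_{n_2})$ to have independent coordinates. For every fixed $\mathcal M\in\mathbb R^{n_2\times b\times n_3}$,*
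$$\|ZM\|_{L^p}\lesssim\sqrt{n_3}\,\|M\|\cdot\Big\|\min\{\|s\|_2,\sqrt b\,\|s\|_\infty\}+\sqrt{a+p}\,\|s\|_\infty\Big\|_{L^p}.$$

*Proof.* The quantity $\|ZM\|^p$ is convex in each slice. We may therefore replace the $z_i$ by independent vectors $s_ih_i$, one at a time, and then condition on $s$.

Let $\mathcal H$ be the standard Gaussian tensor with slices $h_i$. The $k$-th Fourier slice of the product is now $\overline H^{(k)}B_k$, where $B_k=\mathrm{diag}(s)\overline M^{(k)}$ satisfies
$$\|B_k\|\le\|s\|_\infty\|M\|,\qquad\|B_k\|_F\le\min\{\|s\|_2,\sqrt b\,\|s\|_\infty\}\|M\|.$$
The real part of $\overline H^{(k)}$ has i.i.d. centered Gaussian entries of variance at most $n_3$, and so does the imaginary part. Split both factors into real and imaginary parts and apply Lemma 5(b) to the four products. This gives
$$\|\overline H^{(k)}B_k\|_{L^p}\lesssim\sqrt{n_3}\big(\|B_k\|_F+\sqrt{a+p}\,\|B_k\|\big).$$
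Taking the maximum over $k$ costs a factor $n_3^{1/p}\le e$. Now take the $L^p$ norm over $s$. ∎

**Proof of Theorem 1.** We first locate the threshold. In the first batch, $Y=(m_0^{-1}\sum_i\|y_i\|^2)^{1/2}$ is a $\nu/\sqrt{m_0}$-Lipschitz function of the Gaussian entries, and $\|Y\|_{L^2}=\|\mathcal X^\star\|_F$. By Lemma 5(a), (2) and (3),
$$\big\|Y-\|\mathcal X^\star\|_F\big\|_{L^p}\le2\|Y-\mathbb EY\|_{L^p}\le\frac{0.1}e\|\mathcal X^\star\|_F .$$
With probability at least $1-e^{-p}$, the ratio $Y/\|\mathcal X^\star\|_F$ therefore lies in $[0.9,1.1]$. By (2), this gives $7\nu^2\le\alpha\le11\kappa^2\nu^2$. Condition on such an $\alpha$.

The component of $a_{ji}$ orthogonal to $x_i$ is centered and independent of $y_{ji}$. Hence $B=\mathbb E\hat X_0$ has slices $\beta_ix_i$, where, for $g\sim N(0,1)$,
$$\beta_i=\mathbb E\big[g^2\mathbf 1\{g^2\|x_i\|^2\le\alpha\}\big]\ge1-\frac{\|x_i\|^2\,\mathbb Eg^4}{\alpha}\ge\frac12 .$$
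So $B$ is $X^\star$ times a diagonal matrix with entries at least $\frac12$. It has the same range as $U^\star$, and $\sigma_d(B)\ge1/(2\kappa)$.

Let $Z=\hat X_0-B$. By Lemma 1(a) and Lemma 2 with $M=I$,
$$\|Z\|_{L^p}\lesssim\kappa\nu\sqrt{n_3(n_1+n_2+p)/m_0}.$$
By (3), $\|Z\|\le\delta/(4\kappa)$ with probability at least $1-e^{-p}$.

In each Fourier slice, $U_0U_0^\top\hat X_0$ is a best rank-$r$ approximation of $\hat X_0$, and $B$ has rank $r$. Thus $\|P_{U_0}\hat X_0\|\le\|Z\|$, and so $\|P_{U_0}B\|\le2\|Z\|$. Inequality (1) gives $\mathrm{Dis}(U_0,U^\star)\le4\kappa\|Z\|\le\delta$. ∎

## C Proof of Theorem 2

We first study one round. Fix $U=U_t$, drop the index $t$, and write $U_+=U_{t+1}$ and $\delta_+=\delta_{t+1}$. The errors of the least squares step and of the gradient are
$$\Delta=V-U^\top X^\star,\qquad Z=G-(UV-X^\star).$$
Put
$$\zeta=\frac{\|ZM\|}{\|M\|},\qquad\theta=\max_i\frac{\|v_i-U^\top x_i\|}{\|P_Ux_i\|},\qquad w_i=Uv_i-x_i .$$
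Since $x_i$ lies in the range of $U^\star$, we have $\|P_Ux_i\|\le\delta\|x_i\|$. As $w_i=U(v_i-U^\top x_i)-P_Ux_i$, it follows that
$$\|w_i\|\le(1+\theta)\,\delta\|x_i\|.\tag{5}$$

The next lemma shows that both errors are small compared with $\delta$.

**Lemma 3.** *Under (4), for every fixed orthonormal $\mathcal U$,*
$$\|\theta\|_{L^p}\le0.002,\qquad\|\Delta\|_{L^p}\le0.002\,\delta,\qquad\|\zeta\|_{L^p}\le0.002\,\delta/K.$$

*Proof.* We bound maxima over $i$ by Lemma 6, with $q$ the least even integer that is at least $\max\{p,\log n_2\}$. By (4), $d+q\le m_c/2$.

The slices of $\Delta$ are $v_i-U^\top x_i=(A_iU)^\dagger A_iP_Ux_i$. By Lemma 1(c), they have the law of independent vectors $s_ih_i$ with $s_i=\|P_Ux_i\|/\chi^{(i)}_{m_c-d+1}$. As the $h_i$ are independent of the denominators,
$$\|\theta\|_{L^p}\lesssim\sqrt{(d+q)/m_c}.$$
By (2), the numbers $\|P_Ux_i\|$ have Euclidean norm at most $\delta\sqrt r$ and maximum at most $\delta\nu$. Lemma 2 with $M=I$ gives
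$$\|\Delta\|_{L^p}\lesssim\delta\sqrt{n_3/m_c}\,\big(\sqrt r+\nu\sqrt{r+p}\big).$$

Now condition on the first batch, which fixes $M$, $\theta$ and the $w_i$. The slices of $Z$ are $(A_i^\top A_i/m_c-I)w_i$. Apply Lemma 1(b), Lemma 2 with $b=r\le n_1$, and (5). Averaging over the first batch yields
$$\|\zeta\|_{L^p}\lesssim\|1+\theta\|_{L^p}\,\delta\nu\sqrt{n_3(n_1+p)/m_c}.$$
The first condition in (4) reads $m_c\ge CK^2\nu^2n_3(n_1+p)$. With the second condition, it gives all three claims when $C$ is large. ∎

The contraction itself is deterministic.

**Lemma 4.** *If $\delta\le0.1$ and $\|\Delta\|\le0.004/\kappa$, then for either algorithm*
$$\delta_+\le(1-0.98\gamma)\delta+3\gamma K\big(\delta\|\Delta\|+\zeta\big).$$

*Proof.* Since $V=U^\top X^\star+\Delta$, we have $\|V\|\le1.004$ and
$$\sigma_d(V)\ge\frac{\sqrt{1-\delta^2}-0.004}\kappa\ge\frac{0.99}\kappa .$$
The product $VM$ is $VV^\top$ for Alt-PGD-Min and $I$ for Alt-ScalePGD-Min. As $c_\eta\le0.9$, in both cases
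$$\|I-c_\eta VM\|\le1-0.98\gamma,\qquad c_\eta\|M\|\le1.02\gamma K.\tag{6}$$

Let $W=U-c_\eta(UV-X^\star)M$ be the update without gradient noise, so that $W=\hat U_++c_\eta ZM$. Using $P_{U^\star}X^\star=0$ and $P_{U_+}\hat U_+=0$, we get
$$P_{U^\star}W=P_{U^\star}U(I-c_\eta VM),\qquad P_{U_+}W=c_\eta P_{U_+}ZM,\qquad U^\top W=I-c_\eta\Delta M.$$
The last identity gives $\sigma_d(W)\ge1-\tau$, where $\tau=c_\eta\|M\|\|\Delta\|$. By (6) and $\gamma K\le\kappa$, we have $\tau\le\frac12$. The triangle inequality and two uses of (1) now give
$$\delta_+\le\mathrm{Dis}(U^\star,W)+\mathrm{Dis}(U_+,W)\le\frac{(1-0.98\gamma)\delta+c_\eta\|M\|\zeta}{1-\tau}.$$
Since $(1-\tau)^{-1}\le1+2\tau\le2$, this is at most $(1-0.98\gamma)\delta+2c_\eta\|M\|(\delta\|\Delta\|+\zeta)$. Apply (6) once more. ∎

For a fixed number $T$ of rounds, Markov's inequality and a union bound would now finish the proof, with failure probability $O(Te^{-p})$. To remove the factor $T$, we control the running average of the errors.

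**Proof of Theorem 2.** Let $\mathbb E_t$ denote expectation given everything before round $t$. Lemma 3 applies under $\mathbb E_t$, because the batches are fresh. In particular $\Pr(\theta_t>0.4)\le e^{-p}$, so (5) proves part (b).

For part (a), condition on $U_0$. Put $\rho=1-0.9\gamma$ and
$$\xi_t=3K\big(\|\Delta_t\|+\zeta_t/\delta_t\big)\,\mathbf 1\{\delta_t\le0.1/K\}.$$
Lemma 3 gives $(\mathbb E_t\xi_t^p)^{1/p}\le0.0066\le0.02/e$. Consider two events:

- $E_1$: for every $t$ with $\delta_t\le\rho^t\delta_0$, we have $\|\Delta_t\|\le0.004/\kappa$.
- $E_2$: for every $t\ge1$, we have $\xi_0+\dots+\xi_{t-1}\le0.06\,t$.

On $E_1\cap E_2$ the claim follows by induction. If $\delta_j\le\rho^j\delta_0$ for all $j<t$, then Lemma 4 applies in each of these rounds. The AM–GM inequality gives
$$\delta_t\le\delta_0\prod_{j<t}(1-0.98\gamma+\gamma\xi_j)\le(1-0.92\gamma)^t\delta_0\le\rho^t\delta_0 .$$

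It remains to bound the probabilities. By Lemma 3, Markov's inequality and $p\ge2$,
$$\Pr(E_1^c)\le\sum_{t\ge0}\Big(\frac{0.05\,\kappa\rho^t}K\Big)^p\le\frac{0.05^p\,\kappa^2}{0.9\gamma K^2}\le\frac{e^{-p}}{c_\eta}.$$
For $E_2$, let $Y_t=\xi_t\mathbf 1\{\xi_t>0.02\}$. Then
$$\mathbb E_tY_t^2\le0.02^{2-p}\,\mathbb E_t\xi_t^p\le0.02^2e^{-p}.$$
In particular $\mathbb E_tY_t\le0.02$, so $\xi_t\le0.04+(Y_t-\mathbb E_tY_t)$. Apply Lemma 7 to the martingale differences $Y_t-\mathbb E_tY_t$ with $\lambda=0.02$. It gives
$$\Pr(E_2^c)\le e^{-p}\sum_{j\ge1}j^{-2}\le2e^{-p}.$$
The two probabilities sum to at most $3e^{-p}/c_\eta$. ∎

**Proof of Corollary 1.** Take $p=2+\log n_3+10\log(n_1+r)\lesssim\tilde n_1$. Choose $m_0$ and $m_c$ as sufficiently large constant multiples of
$$\frac{K^2\kappa^4\mu^2rn_3(\tilde n_1+n_2)}{n_2}\qquad\text{and}\qquad\frac{K^2\mu^2rn_3\tilde n_1}{n_2}+rn_3+\log n_2,$$
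respectively. These choices fit the stated budget. They give (3) with $\delta=0.1/K$, and the first condition in (4).

By (2), $\kappa\mu\ge1$, so $n_1\le m_cn_2$. Hence $p\lesssim n_3+\log n_2+\log m_c$, and the second condition in (4) holds too. Apply Theorems 1 and 2. We have $(1-0.9\gamma)^T\le\epsilon$, and the total failure probability is at most $7e^{-p}\le(n_1+r)^{-10}$. ∎

## D Technical Lemmas

**Lemma 5.** *(a) If $f$ is $L$-Lipschitz and $g$ is a standard Gaussian vector, then $\|f(g)-\mathbb Ef(g)\|_{L^p}\lesssim L\sqrt p$.*

*(b) If $H$ is a standard Gaussian matrix with $a$ rows and $B$ is a fixed real matrix, then $\|HB\|_{L^p}\lesssim\|B\|_F+\sqrt{a+p}\,\|B\|$.*

*Proof.* Part (a) is Gaussian concentration (Vershynin 2018, Theorem 5.2.2). The Chevet–Gordon inequality states that $\mathbb E\|HB\|\le\|B\|_F+\sqrt a\,\|B\|$ (Halko, Martinsson and Tropp 2011, Proposition 10.1). Since $H\mapsto\|HB\|$ is $\|B\|$-Lipschitz, part (b) follows from (a). ∎

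**Lemma 6.** *Let $q\ge\max\{p,\log n_2\}$ be an even integer, and let $\chi_k^{(1)},\dots,\chi_k^{(n_2)}$ be copies of $\chi_k$. Then $\|\max_i\chi_k^{(i)}\|_{L^p}\le e\sqrt{k+q}$. If $k>q$, then also $\|\max_i1/\chi_k^{(i)}\|_{L^p}\le e/\sqrt{k-q}$.*

*Proof.* The moments are $\mathbb E\chi_k^q=k(k+2)\cdots(k+q-2)$ and $\mathbb E\chi_k^{-q}=[(k-2)(k-4)\cdots(k-q)]^{-1}$. A maximum of $n_2$ copies increases the $L^q$ norm by a factor of at most $n_2^{1/q}\le e$. ∎

**Lemma 7 (Hájek–Rényi inequality for martingales; Chow 1960).** *If $D_1,D_2,\dots$ are square-integrable martingale differences and $\lambda>0$, then*
$$\Pr\Big(\sup_{t\ge1}\frac{|D_1+\dots+D_t|}t>\lambda\Big)\le\frac1{\lambda^2}\sum_{j\ge1}\frac{\mathbb ED_j^2}{j^2}.$$
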